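# A normal mixture with a restricted mean and a floor on the variance

Claude

*Autonomous unpublished manuscript*

### Logarithmic lower bounds for maximum likelihood estimates

**Abstract.** We consider normal mixtures whose shift lies in a known half-line or bounded interval, and whose scale lies in a known compact set containing 0 and a positive number. Ritov (2024) showed that the generalized maximum likelihood estimator of the observed distribution can then be inconsistent. We study how much is recovered by the usual remedy, a positive floor on the scale. With floors $a_n\to0$, the estimator is weakly consistent throughout the model if and only if $na_n\to\infty$. No deterministic sequence of floors makes it uniformly consistent. Even if an oracle chooses the floor after seeing the sample and the truth, the worst-case error in Lévy distance is at least of order $1/\log n$. A data-driven floor has worst-case error $O(\log\log n/\sqrt{\log n})$. In Ritov's example, with nonpositive shifts and scales in $\{0,1\}$, no choice of floor improves on this by more than a power of $\log\log n$.

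**Keywords:** Inconsistency, Nonparametric MLE, Normal mixture, Sieve

## 1 Introduction

Ritov (2024) added to the examples of Bahadur (1958) one in which the MLE (maximum likelihood estimator) is ruined by a true assumption. We observe a sample from $Y=X+S\varepsilon$, where $\varepsilon$ is standard normal and independent of the latent pair $(X,S)$. It is known that $X\le0$ and $S\in\{0,1\}$. The generalized MLE of Kiefer and Wolfowitz (1956) fits each negative observation by an atom of mass $1/n$, and gives the remaining mass to $N(0,1)$. Half of this last component falls on the negative axis, so $P(Y>0)$ is estimated by half of its empirical frequency. Without the assumption $X\le 0$, one gets the empirical distribution.

In his Remark 4, Ritov attributes the failure to the atoms. He observes that it disappears if the scale is known to exceed a fixed $a>0$. When no such bound is known, one can still impose a floor $a$ and let it decrease with $n$.

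This is the method of sieves. For normal mixtures, sufficient conditions for consistency and rates of convergence were given by Geman and Hwang (1982), Genovese and Wasserman (2000), and Ghosal and van der Vaart (2001). Tanaka and Takemura (2006) asked how fast the floor may decrease. For finite mixtures of known order they showed that $\exp(-n^\gamma)$, $0<\gamma<1$, is slow enough.

In this note we show that in Ritov's model a floor achieves very little. Our results concern shifts restricted to a half-line or a bounded interval, and a compact set of scales that contains 0 and a positive number. Errors are measured in Lévy distance.

We first show that floors $a_n\to0$ give consistency throughout the model exactly when $na_n\to\infty$. The condition is familiar from kernel density estimation (Devroye, 1983), but here it is needed even to estimate the distribution function. In particular, the inconsistency does not require atoms or a generalized definition of the MLE.

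Our main result is that no floor does well uniformly. Every deterministic choice has a worst-case error bounded away from 0. A choice made with knowledge of both the sample and the truth has a worst-case error at least of order $1/\log n$. These bounds hold already for distributions with uniformly bounded densities. For the example in the first paragraph we determine the exponent: the worst-case error under the best choice of floor is
$$(\log n)^{-1/2+o(1)},$$
and a data-driven floor attains it. The empirical distribution has error $O(n^{-1/2})$.

We discuss only the distribution of $Y$. The distribution of $(X,S)$ is in general not identifiable, even when the shift is bounded; see Le et al. (2026) and Nguyen and Nguyen (2026).

## 2 On the likelihood equations of the normal mixture model

Let $\mathcal F(\mathcal I,\mathcal S)$ be the set of distributions of $Y=X+S\varepsilon$ when $(X,S)$ has an arbitrary distribution $\Pi$ on $\mathcal I\times\mathcal S$. Throughout,
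$$\mathcal I=\mathbb R_-=(-\infty,0]\ \text{ or }\ \mathcal I=[-1,1],\qquad \{0,b\}\subseteq\mathcal S\subseteq[0,b],$$
where $\mathcal S$ is closed and $0<b<\infty$. Other closed half-lines and nondegenerate compact intervals reduce to these by an affine change of variable. The sample $Y_1,\dots,Y_n$ is i.i.d. from $F\in\mathcal F(\mathcal I,\mathcal S)$, and $\mathbb F_n$ is its empirical distribution.

For a *floor* $a\in(0,b]$ let
$$\mathcal S_a=\{\max(s,a):s\in\mathcal S\}.$$
Thus $[0,b]$ becomes $[a,b]$, and $\{0,1\}$ becomes $\{a,1\}$. Let $\hat F=\hat F_a$ be an MLE in $\mathcal F(\mathcal I,\mathcal S_a)$, with density $\hat f$ and mixing distribution $\hat\Pi$. It exists by compactness, since shifts below $\min(0,Y_1,\dots,Y_n)$ are never needed. Our lower bounds hold for all versions of the MLE simultaneously, and our upper bounds hold for every measurable version.

We identify a distribution with its distribution function. The Lévy distance
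$$d(G,F)=\inf\{\eta>0:\ F(y-\eta)-\eta\le G(y)\le F(y+\eta)+\eta\ \text{ for all }y\}$$
metrizes weak convergence. It is at most $\|G-F\|_\infty$, and if $F$ has a density $f$, then
$$\|G-F\|_\infty\le(1+\sup f)\,d(G,F).\tag{1}$$

We write $\varphi_s$ for the $N(0,s^2)$ density, $\varphi=\varphi_1$, and $\Phi$ for the standard normal distribution function. We use the bounds $\varphi_s(v)\le1/(4|v|)$ and $\varphi_s(v)\le s/v^2$. The open $\delta$-neighborhood of a set $B$ is $B^\delta$. We put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, which is at most $\|f-g\|_1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $b$ and may change from line to line.

Define
$$\nu(dy)=\frac{\mathbb F_n(dy)}{\hat f(y)},\qquad D(x,s)=\int\varphi_s(y-x)\,\nu(dy),\qquad u(z)=1-D(z,a).$$
The likelihood equations (Lindsay, 1983) are
$$D\le1\ \text{ on }\mathcal I\times\mathcal S_a,\qquad D=1\quad\hat\Pi\text{-almost everywhere}.\tag{2}$$
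The first follows by differentiating the likelihood in the direction of a point mass, and the second because $\int D\,d\hat\Pi=1$. In particular, $u\ge0$ on $\mathcal I$. We call $u$ the *slack*. Finally, let
$$M=\int N(x,s^2-a^2)\,d\hat\Pi(x,s),\qquad\text{so that}\qquad\hat f=M*\varphi_a .$$

The four lemmas of this section hold for every sample. The first turns slack into estimation error.

**Lemma 1.**

1. *For $t\in\mathbb R$, the function $\psi_t(y)=\hat f(y)^{-1}\int_{(t,\infty)}\varphi_a(y-z)M(dz)$ is continuous and nondecreasing, takes values in $[0,1]$, and satisfies*
$$U(t):=\int_{(t,\infty)}u\,dM=\int(\mathbb F_n-\hat F)\,d\psi_t .$$
*In particular, $|U(t)|\le\|\hat F-\mathbb F_n\|_\infty$.*
2. *Suppose $\mathbb F_n[2,3]\ge\theta>0$. There are $c_0,s_0,x_0>0$, depending only on $\theta$ and $b$, such that $\hat\Pi(|x|\le x_0,\ s\ge s_0)\ge c_0$. If $a\le s_0/2$, then also $M(dz)\ge c_0\,dz$ and $\hat f\ge c_0$ on $[-2,2]$.*

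*Proof.* The function $\psi_t$ is a posterior tail probability in a normal location family. It is nondecreasing by the monotone likelihood ratio property. By Fubini's theorem,
$$\int\psi_t\,d\hat F=M(t,\infty),\qquad\int\psi_t\,d\mathbb F_n=\int_{(t,\infty)}D(z,a)\,M(dz).$$
Subtracting and integrating by parts proves the first part.

For the second part, $D(0,b)\le1$ gives $\max_{[2,3]}\hat f\ge\theta\varphi_b(3)$. On $[2,3]$, a component $(x,s)$ has density at most $s/(2-x)^2\le b$. For suitable $s_0$ and $x_0$, this bound is below $\theta\varphi_b(3)/2$ whenever $s<s_0$ or $|x|>x_0$. The remaining components therefore have mass at least $\theta\varphi_b(3)/(2b)$. They give the bounds on $M$ and $\hat f$, after decreasing $c_0$. ∎

Next we show that slack is unavoidable where the sample is uneven on the scale of the floor. For $\kappa\in(0,1]$, call a point $y$ *$\kappa$-rough* if $(y-2a,y+2a)\subseteq\mathcal I$ and
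$$\mathbb F_n[y-\kappa a/4,\ y+\kappa a/4]\ \ge\ \kappa\,\mathbb F_n(y-2a,\ y+2a).$$
Both sides are allowed to be zero.

**Lemma 2.**

1. *There is $\gamma>0$, depending only on $\kappa$, such that $\int_{y-a}^{y+a}u\ge\gamma a$ at every $\kappa$-rough point $y$.*
2. *Let $J\subseteq\mathcal I$ be a bounded interval of length $|J|\ge8a$, and suppose $na\le\Lambda$. Then $\int_Ju$ is bounded below by a positive constant that depends only on $\Lambda$ and $|J|$.*

*Proof.* By a change of location and scale we may take $y=0$ and $a=1$. Let $y'$ maximize $\hat f$ on $T=[-\kappa/4,\kappa/4]$. The function $v\mapsto e^{v^2/2}\hat f(y'+v)$ is a Laplace transform. It is therefore convex, and on one side of 0 it is at least its value at 0. Hence $\hat f\ge e^{-1/2}\hat f(y')$ on some interval $V\subset(-2,2)$ of length 1. By roughness,
$$\nu(V)\le\frac{e^{1/2}\,\mathbb F_n(-2,2)}{\hat f(y')}\le\frac{e^{1/2}}{\kappa}\,\nu(T).\tag{3}$$

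Suppose the first part is false. Then there are measures $\nu_j$ and intervals $V_j$ that satisfy (3), with $\nu_j*\varphi\to1$ in $L^1[-1,1]$. The measure $\varphi(v)\nu_j(dv)$ has moment generating function $e^{x^2/2}(\nu_j*\varphi)(x)$. Along a subsequence these functions converge to $e^{x^2/2}$ almost everywhere on $(-1,1)$, and hence everywhere on $(-1,1)$ by convexity.

By the continuity theorem for moment generating functions, $\varphi(v)\nu_j(dv)$ converges weakly to $N(0,1)$. Thus $\nu_j(V)-|V|\to0$ uniformly over intervals $V\subseteq[-2,2]$. In the limit, (3) reads $1\le e^{1/2}/2$, which is false.

For the second part, take $N=\lfloor|J|/(8a)\rfloor\ge|J|/(16a)$ disjoint open intervals of length $8a$ in $J$. At least half of them contain at most $2n/N\le32\Lambda/|J|$ observations. Put $\kappa=\min\{1,|J|/(32\Lambda)\}$. In such an interval, any observation in the middle half is $\kappa$-rough. If there is no such observation, the midpoint is $\kappa$-rough. Hence $\int_Ju\ge\gamma aN/2\ge\gamma|J|/32$. ∎

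The remaining two lemmas serve the upper bounds. The first says that the MLE cannot give much too little mass to the neighborhood of a subset of $\mathcal I$.

**Lemma 3.** *If $B\subseteq\mathcal I^a$ is a Borel set and $\delta\ge4a$, then*
$$\mathbb F_n(B)\le\hat F(B^\delta)+C\sqrt{a/\delta}.$$

*Proof.* A closed interval of length $a$ that contains a point $x\in\mathcal I$ has $\nu$-measure at most $a/\varphi(1)<5a$, because $D(x,a)\le1$. Hence $\nu(Q\cap\mathcal I^a)\le5(|Q|+a)$ for every interval $Q$. Integration over level sets gives, for every unimodal $h\ge0$,
$$\int_{\mathcal I^a}h\,d\nu\le5\Big(\int h+a\sup h\Big).\tag{4}$$
Since $\mathbb F_n=\hat f\nu$, it suffices to prove that for each $(x,s)\in\mathcal I\times\mathcal S_a$,
$$\int_B\varphi_s(y-x)\,\nu(dy)\le\int_{B^\delta}\varphi_s(y-x)\,dy+C\sqrt{a/\delta}.\tag{5}$$
Let $\sigma=\sqrt{a\delta}\ge2a$, so that $\sigma/\delta=a/\sigma=\sqrt{a/\delta}$.

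Suppose first that $s\le\sigma$. If $x$ is within $\delta/2$ of $B$, the left side of (5) is at most 1 by (2), and the integral on the right is at least $1-2s/\delta$. Otherwise, apply (4) to $h=\min\{\varphi_s(\cdot-x),\varphi_s(\delta/2)\}$. Here $\sup h\le4s/\delta^2$ and $\int h\le8s/\delta$, so the left side of (5) is at most $Cs/\delta$. In both cases (5) holds.

Suppose now that $s>\sigma$. Write
$$\varphi_s(y-x)=\int\varphi_{s'}(z-x)\,\varphi_a(y-z)\,dz,\qquad s'=\sqrt{s^2-a^2}.$$
For $z\in\mathcal I$, apply the case already proved to $(z,a)$. Since $\varphi_{s'}\le1/\sigma$, the other values of $z$ contribute at most
$$\frac1\sigma\int_{\mathcal I^a}\int_{\mathcal I^c}\varphi_a(y-z)\,dz\,\nu(dy).$$
The inner integral is a sum of at most two functions $\Phi(\pm(y-e)/a)$, where $e$ is an endpoint of $\mathcal I$. Restricted to $\mathcal I^a$, each is unimodal, is bounded by 1, and has integral at most $2a$. By (4), the contribution is at most $Ca/\sigma$. ∎

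The last lemma compares the MLE with a competitor $g$. As in Pfanzagl (1988), the comparison rests on the convexity of the model. By Lemma 3, the competitor does not have to fit the observations in $B$.

**Lemma 4.** *Let $\ell\le a\le\delta/4$, and partition the line into bins of length $\ell$. Let $A$ be a union of bins, and let $p$ equal $\mathbb F_n(Q)/\ell$ on each bin $Q\subseteq A$ and 0 elsewhere. Let $B\subseteq\mathcal I^a$ be a Borel set with $B^\delta\cap A=\emptyset$. Let $g=\int\varphi_s(\cdot-x)\,d\Gamma(x,s)$, where $\Gamma$ is a measure on $\mathcal I\times\mathcal S_a$ of mass at most 1. Then*
$$d(\hat F,\mathbb F_n)\le\delta+C\sqrt\Delta,\qquad\Delta=H^2(g,p)+\mathbb F_n\big((A\cup B)^c\big)+\frac\ell a+\sqrt{\frac a\delta}.$$

*Proof.* We may assume $\Delta\le1$. On each bin, let $f^*$ be the supremum of $\hat f$ and $g_*$ the infimum of $g$. The functions $\hat f$ and $g$ have total variation at most $1/a$. Hence $\int(f^*-\hat f)$ and $\int(g-g_*)$ are at most $\ell/a$, and $H^2(g_*,p)\le C\Delta$.

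Put $q=\sqrt{g_*p}$. By (2),
$$\int_A\frac{q^2}{f^*}\le\int g\,d\nu=\int D\,d\Gamma\le\int g .$$
By Lemma 3,
$$\int_Af^*\le1-\hat F(B^\delta)+\frac\ell a\le1-\mathbb F_n(B)+C\Delta\le\int p+C\Delta .$$
Together these give
$$\int_A\frac{(q-f^*)^2}{f^*}\le\int g-2\int q+\int p+C\Delta\le H^2(g_*,p)+C\Delta\le C\Delta .$$
By the Cauchy–Schwarz inequality, $\int_A|q-f^*|\le C\sqrt\Delta$ and $\int|q-p|\le H(g_*,p)$. Therefore $\int_A|p-\hat f|\le C\sqrt\Delta$.

Let $T$ be a half-line. The last bound and Lemma 3 give, respectively,
$$\mathbb F_n(T\cap A)\le\hat F(T^\delta\cap A)+C\sqrt\Delta,\qquad\mathbb F_n(T\cap B)\le\hat F(T^\delta\setminus A)+C\Delta .$$
Thus $\mathbb F_n(T)\le\hat F(T^\delta)+C\sqrt\Delta$. Applying this to left and right half-lines proves the lemma. ∎

## 3 The maximum likelihood estimator with a floor

We begin with consistency at a fixed distribution. The distribution may have atoms or a singular continuous part.

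**Theorem 1.** *Let $F\in\mathcal F(\mathcal I,\mathcal S)$, and let $a_n\to0$ be deterministic floors.*

1. *If $na_n\to\infty$, then $d(\hat F_{a_n},F)\to0$ almost surely.*
2. *If $F(\mathcal I)<1$ and $na_n$ is bounded along a subsequence, then $\liminf d(\hat F_{a_n},F)>0$ almost surely along that subsequence.*

*Proof.* Let $f$ be the density of the absolutely continuous part of $F$. The singular part comes from components with $s=0$, so it is carried by a Lebesgue null set $N\subseteq\mathcal I$. Let $g_0$ be the density of the absolutely continuous part of $\Pi(\cdot\times\{0\})$. Put
$$g=g_0*\varphi_a+\int_{s>0}\varphi_{\max(s,a)}(\cdot-x)\,d\Pi(x,s).$$
This is a competitor as in Lemma 4, and
$$\|g-f\|_1\le\|g_0*\varphi_a-g_0\|_1+2\,\Pi(0<s<a)\to0 .$$

Take $\ell=\sqrt{a/n}$, so that $\ell/a\to0$ and $n\ell\to\infty$. Let $\tilde p$ equal $\mathbb F_n(Q\setminus N)/\ell$ on each bin $Q$. Then $E\tilde p\to f$ in $L^1$, and for every $T>0$,
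$$E\|\tilde p-E\tilde p\|_1\le\sqrt{(2T/\ell+2)/n}+2F(|y|>T).$$
Changing one observation changes $\|\tilde p-f\|_1$ by at most $2/n$. By the bounded differences inequality, $\|\tilde p-f\|_1\to0$ almost surely.

Fix $\tau>0$. Choose a compact $B\subseteq N$ with $F(N\setminus B)\le\tau$, and then $\delta\le\tau$ with $F(B^{2\delta}\setminus B)\le\tau$. Let $A$ be the union of the bins that do not meet $B^\delta$. For large $n$ we have $A^c\subseteq B^{2\delta}$, and so
$$\|p-f\|_1\le\|\tilde p-f\|_1+\tau+\mathbb F_n(N\setminus B),\qquad\mathbb F_n\big((A\cup B)^c\big)\le\mathbb F_n(B^{2\delta}\setminus B).$$
Hence $\limsup\Delta\le3\tau$ almost surely. Since $\tau$ is arbitrary, Lemma 4 proves the first part.

For the second part, $F(\mathcal I)<1$ implies $\Pi(s>0)>0$, and hence $F[2,3]>0$. Fix a sample path on which $\|\mathbb F_n-F\|_\infty\to0$, and continuity points $-1<\alpha<\beta<0$ of $F$. By the second parts of Lemmas 1 and 2,
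$$U(\alpha)-U(\beta)=\int_{(\alpha,\beta]}u\,dM$$
is eventually bounded away from 0 along the subsequence.

Suppose that $\hat F\to F$ weakly along a further subsequence. Let $t\in\{\alpha,\beta\}$ and $0<r\le1$. Since $\hat f\ge c_0$ on $[-2,2]$,
$$\psi_t(t-r)+1-\psi_t(t+r)\le2\varphi_a(r)/c_0\to0 .$$
The first part of Lemma 1 then gives $\limsup|U(t)|\le F(t+2r)-F(t-2r)$. Letting $r\to0$ shows that $U(\alpha)$ and $U(\beta)$ tend to 0, a contradiction. ∎

Under $na_n\to\infty$, sampling noise no longer makes the data rough on the scale of the floor. The truth itself can still do so. There are about $\log n$ dyadic scales between $1/n$ and 1, and one distribution can devote a set of length about $1/\log n$ to each of them. Every floor then leaves a slack of that order.

In Ritov's example the effect is amplified. A component of scale 1 that lies far enough to the left puts a mass of roughly $(\log n)^{-1/2}$ on the positive axis. We show that a slack of order $1/\log n$ is enough to exclude it from the fit.

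**Theorem 2.** *There are $c,C>0$, depending only on $b$, with the following property. In each case below there are distributions $F^{(n)}\in\mathcal F(\mathcal I,\{0,b\})$, with densities bounded by $C$, such that the inequality holds with probability tending to 1 for a sample of size $n$ from $F^{(n)}$.*

1. *For any given deterministic floors $a_n\in(0,b]$,*
$$d(\hat F_{a_n},F^{(n)})\ge c .$$
2. *For all floors simultaneously,*
$$\inf_{0<a\le b}d(\hat F_a,F^{(n)})\ge\frac c{\log n}.$$
3. *If $\mathcal I=\mathbb R_-$ and $\mathcal S=\{0,1\}$, then*
$$\inf_{0<a\le1}d(\hat F_a,F^{(n)})\ge\frac c{(\log n)^{1/2}(\log\log n)^{3/4}}.$$

*Proof.* The three parts use one construction. Let $J=[-R-1,-R]\subseteq\mathcal I$, where $R=0$ in the first two parts. Let $\omega_k\ge0$, $k\ge3$, be weights with $\sum\omega_k\le1/4$. Put
$$N_k=\lfloor2^k\omega_k\rfloor+1,\qquad\mu=\sum_{k\ge3}N_k2^{-k}\le\frac12,\qquad\kappa=\frac1{4(1+1/b)}.$$
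Place in $J$ disjoint open intervals, called *cells*, of which $N_k$ have length $2^{-k}$. The *tooth* of a cell is the concentric interval whose length is $\kappa/16$ times that of the cell. Let $K$ be the measure with density $16/\kappa$ on the teeth and 0 elsewhere. It gives each cell a mass equal to its length.

In the first two parts we take
$$F=K+(1-\mu)N(0,b^2).$$
In the third, where $b=1$, we take
$$F=K+\big(\tfrac34-\mu\big)N(0,1)+\tfrac14N(-R-1/R,\,1).$$
The density of $F$ is at most $16/\kappa+1/b$. By (1), it suffices to bound $\|\hat F-F\|_\infty$ from below.

We work on the event $\|\mathbb F_n-F\|_\infty\le n^{-1/3}$. Its complement has probability at most $2\exp(-2n^{1/3})$ (Massart, 1990). For large $n$, the second part of Lemma 1 applies on this event, with constants that depend only on $b$.

*Large floors.* Let $y$ be the left endpoint of a tooth with $k=3$, and let $h=\min(a^2,\kappa/128)$. The second difference $K(y+h)-2K(y)+K(y-h)$ equals $16h/\kappa\ge16h$. For a normal mixture with scales at least $a$ and mass at most 1, the same second difference is at most $h^2/a^2\le h$ in absolute value. Hence $4\|\hat F-F\|_\infty\ge14h$, and so
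$$\|\hat F_a-F\|_\infty\ge\min(a^2,\kappa/128)\qquad\text{for every }a\in(0,b].\tag{6}$$

*Slack at small floors.* For $a\le2^{-5}$, define $k\ge3$ by $2^{-k-3}<a\le2^{-k-2}$. If $2^k>n/64$, then $na<16$, and the second part of Lemma 2 gives $\int_Ju\ge c$.

Otherwise let $\lambda=n2^{-k}\ge64$. For a cell of length $2^{-k}$, the expected count in its tooth is at least $\lambda$, and the expected count in the cell is at most $\lambda(1+1/b)$. Call the cell *regular* if the first count is at least $\lambda/2$ and the second is at most $2\lambda(1+1/b)$. The midpoint of a regular cell is $\kappa$-rough for every $a\in(2^{-k-3},2^{-k-2}]$.

If fewer than $N_k/2$ of these cells are regular, then some $j=\lceil N_k/4\rceil$ of them violate the same one of the two conditions. For a given set of $j$ cells and a given condition, this has probability at most $e^{-j\lambda/8}$, by Chernoff's bound for their total count. The probability that fewer than $N_k/2$ cells are regular is therefore at most
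$$2\cdot2^{N_k}e^{-N_k\lambda/32}\le2e^{-N_k\lambda/64}\le2e^{-n\omega_k/64}.\tag{7}$$
Outside this event, the first part of Lemma 2 gives $\int_Ju\ge\gamma aN_k/2\ge\gamma\omega_k/16$. Thus, simultaneously for all floors that correspond to $k$,
$$\int_Ju\ \ge\ \begin{cases}c\,\omega_k,&2^k\le n/64,\\ c,&2^k>n/64.\end{cases}\tag{8}$$

*The first two parts.* Let $a_0=\min(2^{-5},s_0/2)$. Floors $a>a_0$ are covered by (6). For $a\le a_0$, Lemma 1 gives
$$\|\hat F_a-F\|_\infty\ge\frac{U(-1)-U(0)}2-n^{-1/3}\ge\frac{c_0}2\int_Ju-n^{-1/3}.\tag{9}$$
For the first part, take $\omega_k=1/4$ for the index $k$ that corresponds to $a_n$, if there is one, and $\omega_k=0$ for all other indices. For the second part, take
$$\omega_k=\frac1{4\log_2n}\quad\text{for }3\le k\le\log_2n,\qquad\omega_k=0\quad\text{otherwise}.\tag{10}$$
In both cases the sum of the probabilities (7) over the indices needed tends to 0. The claims follow from (8) and (9).

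*The third part.* Use the weights (10). With probability tending to 1, we then have $\int_Ju\ge c/\log n$ for all $a\le2^{-5}$. Define $R$ by $R^3e^{R^2}=\log n$, and put
$$r_n=\frac{e^{R^2/2}}{\log n}=\frac{e^{-R^2/2}}{R^3}=(R^3\log n)^{-1/2}.$$
Then $R\to\infty$, and $R^2\le\log\log n$ for large $n$. Let
$$\eta=\|\hat F-F\|_\infty+\|\mathbb F_n-F\|_\infty .$$
It suffices to show that, for a small constant $c_1$ and large $n$, no floor has $\eta\le c_1r_n$.

Suppose that some floor does. By (6), $a^2\le\eta$, so $a\le a_0$ for large $n$. Write $\sigma^2=1-a^2$, and let $\hat\Pi_1=\hat\Pi(\cdot\times\{1\})$.

We first show that $\hat\Pi_1$ is carried by $(-R,0]$. Fix $x\le-R$. Since $\varphi=\varphi_\sigma*\varphi_a$ and $u\ge0$ on $\mathbb R_-$,
$$1-D(x,1)\ge\int_J\varphi_\sigma(z-x)u(z)\,dz+\int_0^\infty\varphi_\sigma(z-x)u(z)\,dz .\tag{11}$$
For $z\in J$ we have $2zx-z^2\ge R^2-1$, and therefore $\varphi_\sigma(z-x)\ge e^{(R^2-1)/2}\varphi_\sigma(x)$. The first integral in (11) is thus at least $c\,r_n\varphi_\sigma(x)$.

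On $(0,\infty)$ the measure $M$ has the density
$$m(z)=\int\varphi_\sigma(z-x')\,\hat\Pi_1(dx')\ge c_0\,\varphi_\sigma(z+x_0),$$
by the second part of Lemma 1. Let $h(z)=\varphi_\sigma(z-x)/m(z)$ for $z>0$. For large $n$ we have $x\le-x_0$, so the ratio $\varphi_\sigma(z-x)/\varphi_\sigma(z+x_0)$ is nonincreasing in $z$. Hence $\sup h\le C\varphi_\sigma(x)$.

The function $1/h$ is a mixture of exponentials, and so it is convex. The upper level sets of $h$ are therefore intervals. By the first part of Lemma 1, the integral of $u\,dM$ over each of them is at most $2\eta$ in absolute value. Integration over the levels gives
$$\Big|\int_0^\infty\varphi_\sigma(z-x)u(z)\,dz\Big|=\Big|\int_{(0,\infty)}hu\,dM\Big|\le C\eta\,\varphi_\sigma(x).$$
If $c_1$ is small, (11) shows that $D(x,1)<1$ for all $x\le-R$. By (2), $\hat\Pi_1$ is carried by $(-R,0]$.

We now show that such a mixture cannot reproduce $F$ on the positive axis. Fix a smooth function $\zeta\ge0$, not identically zero, with support in $[1,2]$. Let
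$$\chi(y)=R^2\,\frac{\zeta'(Ry)-\zeta''(Ry)}{\varphi(y)}.$$
This function is supported in $[1/R,2/R]$, and its maximum modulus and total variation are at most $CR^2$. Integration by parts gives
$$\int\chi(y)\varphi(y+t)\,dy=t(R-t)\,e^{-t^2/2}\int\zeta(Ry)e^{-ty}\,dy .$$
The right side vanishes at $t=0$, is nonnegative for $0\le t\le R$, and is at most $-ce^{-R^2/2}/R$ at $t=R+1/R$. Consequently
$$\int\chi\,dF\le-cR^2r_n .$$

In $\int\chi\,d\hat F$, only the components of scale $a$ can make a negative contribution. Their mass on $[1/R,\infty)$ is at most $3(Ra)^4\le3R^4\eta^2$. This is at most $\eta$ for large $n$, because $R^4r_n\to0$. So $\int\chi\,d\hat F\ge-CR^2\eta$.

On the other hand, $|\int\chi\,d(\hat F-F)|\le CR^2\eta$. We conclude that $c\,r_n\le C\eta$, which is a contradiction if $c_1$ is small. ∎

A data-driven floor does give uniform consistency, at a rate that nearly matches the third part of Theorem 2. For large $n$ put
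$$t=\lceil\log n\rceil,\qquad L=t^6,\qquad m=\Big\lfloor\frac{\log n}{2\log L}\Big\rfloor-2 .$$
Let $\hat a$ minimize $d(\hat F_a,\mathbb F_n)$ over the floors $a=t^{-4}L^{-k}$, $k=1,\dots,m$.

**Theorem 3.** *For all sufficiently large $n$,*
$$\sup_{F\in\mathcal F(\mathcal I,\mathcal S)}E\,d(\hat F_{\hat a},F)\le\frac{C\log\log n}{\sqrt{\log n}}.$$
*In particular, if $\mathcal I=\mathbb R_-$ and $\mathcal S=\{0,1\}$, the smallest worst-case expected Lévy error that a choice of floor can attain is $(\log n)^{-1/2+o(1)}$, whether or not the choice may depend on $F$.*

*Proof.* We show that a given $F$ cannot be rough at all of the $m$ scales, and then apply Lemma 4. The scale is selected by an entropy increment argument, a standard device in regularity lemmas (see Tao, 2006).

*A decomposition of $F$.* Let $\rho(y)$ be the distance from $y$ to the boundary of $\mathcal I$. Call $(x,s)$ a *boundary component* if $s>0$ and $\rho(x)\le ts$. Since $\rho(y)\le|y-x|+ts$, such a component satisfies
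$$\rho(y)\varphi_s(y-x)\le t,\qquad\int\rho(y)\varphi_s(y-x)\,dy\le2ts.\tag{12}$$
Write $F=W+G+G'$. Here $W$ comes from the boundary components and has density $w$. The measures $G$ and $G'$ are the restrictions of the remainder to $\mathcal I$ and to $\mathcal I^c$. The mass of $G'$ is at most $P(|\varepsilon|>t)\le1/t$.

Let $\ell_k=L^{-k}$. The intervals $(i\ell_k,(i+1)\ell_k]$, $i\in\mathbb Z$, are the *$k$-blocks*. For a measure $P$, let $\pi_kP$ be the function equal to $P(Q)/\ell_k$ on each $k$-block $Q$. Call a $k$-block $Q$ *good* if
$$Q\subseteq\{\ell_{k-1}\le\rho\le L\}\qquad\text{and}\qquad F(Q)<tW(Q).$$
Let $V_k$ be the union of the good $k$-blocks. Each of them lies either in $\mathcal I$ or in $\mathcal I^c$.

Up to finitely many points, $\{\ell_{k-1}\le\rho\le L\}$ is a union of $k$-blocks. Hence, by (12),
$$W\big(\{\rho\ge\ell_{k-1}\}\setminus V_k\big)\le W(\rho>L)+\frac1t\le\frac Ct .\tag{13}$$
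The set $\{\rho\ge\ell_{k-1}\}$ consists of at most three intervals. By (12), a boundary component has variation at most $2t/\ell_{k-1}$ on each of them. Therefore
$$\int_{V_k}|w-\pi_kW|\le\frac{6t\,\ell_k}{\ell_{k-1}}=6t^{-5}.\tag{14}$$

*Selection of a scale.* Let $w_k$ be the part of $w$ that comes from components with $s\ge\ell_k$. Define
$$\alpha_k=\int_{V_k}\big(\sqrt{\pi_{k+1}F}-\sqrt{\pi_kF}\big)^2,\qquad\beta_k=\big\|w_k-w\,\mathbf 1(\rho\ge\ell_{k-1})\big\|_1,\qquad\gamma_k=F(\ell_{k+1}\le\rho<\ell_{k-1}).$$
We claim that
$$\sum_{k=1}^m(\alpha_k+\beta_k+\gamma_k)\le C\log t.\tag{15}$$

Each point is counted in at most two of the $\gamma_k$, so $\sum\gamma_k\le2$. A boundary component of unit mass contributes at most $\min(1,2\ell_{k-1}/s)$ to $\beta_k$ if $s\ge\ell_k$. By (12), it contributes at most $2ts/\ell_{k-1}\le s/\ell_k$ if $s<\ell_k$. Summing the two geometric series gives $\sum\beta_k\le C$.

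To bound $\sum\alpha_k$, let
$$\Psi_k=\sum_QF(Q)\log\frac{F(Q)+tW(Q)}{F(Q)},$$
where the sum is over the $k$-blocks with $F(Q)>0$. Since $W\le F$, we have $0\le\Psi_k\le\log(1+t)$. For a measure $P$, let $P_Q$ be the conditional distribution that it induces on the $L$ sub-blocks of $Q$. The chain rule for the Kullback–Leibler divergence, together with $\mathrm{KL}\ge H^2$, gives
$$\Psi_k-\Psi_{k+1}=\sum_QF(Q)\,\mathrm{KL}\big(F_Q\,\|\,(F+tW)_Q\big)\ge\sum_{Q\text{ good}}F(Q)\,H^2\big(F_Q,(F+tW)_Q\big).$$

On a good block, $(F+tW)_Q=(1-\theta)F_Q+\theta W_Q$ for some $\theta\in[1/2,1]$. For such $\theta$ and all $v,v'\ge0$,
$$\big|\sqrt v-\sqrt{(1-\theta)v+\theta v'}\big|\ge\tfrac14\big|\sqrt v-\sqrt{v'}\big| .$$
Thus
$$\sum_{Q\text{ good}}F(Q)\,H^2(F_Q,W_Q)\le16(\Psi_k-\Psi_{k+1}).$$
Let $P_0$ be the uniform distribution on the $L$ sub-blocks. By (14),
$$\sum_{Q\text{ good}}F(Q)\,H^2(W_Q,P_0)\le t\sum_{Q\text{ good}}W(Q)\,\|W_Q-P_0\|_1\le6t^{-4}.$$
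Since $\alpha_k=\sum_{Q\text{ good}}F(Q)H^2(F_Q,P_0)$, we obtain $\alpha_k\le32(\Psi_k-\Psi_{k+1})+12t^{-4}$. As $m\le t$, summing over $k$ proves (15).

By (15) there is an index $k\le m$, which depends on $F$ but not on the sample, such that
$$\alpha_k+\beta_k+\gamma_k+\frac1t\le C\tau,\qquad\tau=\frac{\log t}m .$$

*Application of Lemma 4.* Take
$$\delta=t^{-2}\ell_k,\qquad a=t^{-4}\ell_k,\qquad\ell=t^{-6}\ell_k=\ell_{k+1},$$
and use the $(k+1)$-blocks as bins. Then $\ell/a+\sqrt{a/\delta}\le2/t$. Obtain $A$ from $V_k$ by removing $t^4$ bins, of total length $\delta$, from each end of every good block. Let $B=\mathcal I^a\setminus V_k$, so that $B^\delta\cap A=\emptyset$. The competitor is
$$g=w_k+(\mathbf 1_{V_k}\pi_kG)*\varphi_a .$$
It has the required form, because $\mathbf 1_{V_k}\pi_kG$ vanishes outside $\mathcal I$ and the scales in $w_k$ belong to $\mathcal S_a$.

Put $h=\mathbf 1_{V_k}\pi_kF$. The step function $\mathbf 1_{V_k}\pi_kG$ has variation at most $2/\ell_k$. Convolution with $\varphi_a$ therefore changes it by at most $2a/\ell_k$ in $L^1$. Together with (13), (14) and the bound on the mass of $G'$, this gives
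$$H^2(g,h)\le\|g-h\|_1\le\beta_k+C/t .$$
Since $h$ is constant on each $k$-block, $\int_{V_k\setminus A}h\le2t^{-2}$. Hence
$$H^2(h,\mathbf 1_A\pi_{k+1}F)\le\alpha_k+2t^{-2},\qquad F(V_k\setminus A)=\int_{V_k\setminus A}\pi_{k+1}F\le2\alpha_k+4t^{-2}.$$
The set $A$ contains at most $4L^{m+2}\le4\sqrt n$ bins. By the Cauchy–Schwarz inequality,
$$E\,H^2(\mathbf 1_A\pi_{k+1}F,\,p)\le\sum_{\text{bins }Q\subseteq A}E|\mathbb F_n(Q)-F(Q)|\le2n^{-1/4}.$$
The triangle inequality for $H$ now gives $E\,H^2(g,p)\le C\tau$.

Finally, $(A\cup B)^c\subseteq(V_k\setminus A)\cup(V_k^c\setminus\mathcal I^a)$. On the second set $G$ vanishes and $\rho\ge a\ge\ell_{k+1}$. By (13), its $F$-measure is at most $\gamma_k+C/t$.

Thus $E\Delta\le C\tau$, and Lemma 4 yields $E\,d(\hat F_a,\mathbb F_n)\le C\sqrt\tau$. By the definition of $\hat a$,
$$d(\hat F_{\hat a},F)\le d(\hat F_a,\mathbb F_n)+\|\mathbb F_n-F\|_\infty .$$
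The last term has expectation at most $Cn^{-1/2}$, and $\tau\le C(\log\log n)^2/\log n$. This proves the upper bound. The final assertion follows by combining it with the third part of Theorem 2. ∎

## 4 Examples and remarks

**Example 1.** Let $\mathcal I=\mathbb R_-$ and $\mathcal S=[0,2]$, and let the truth be $N(0,1)$. With the floor $a_n=1/n$, every fitted model is convex and dominated, has a bounded likelihood, and contains the truth. By Theorem 1 the MLE is nevertheless inconsistent. With the floor $a_n=(\log\log n)/n$ it is consistent.

**Example 2.** The distributions in Theorem 2 change with $n$, but logarithmic behavior also occurs at a fixed distribution. In the construction with $R=0$, take $\omega_k$ proportional to $1/(k\log^2k)$. This gives a single $F\in\mathcal F(\mathcal I,\{0,b\})$ with a bounded density. The probabilities (7), summed over $k\le\log_2n$, are summable in $n$, and so is $2\exp(-2n^{1/3})$. By (1), (6), (8), (9) and the Borel–Cantelli lemma, almost surely
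$$\inf_{0<a\le b}d(\hat F_a,F)\ge\frac c{\log n\,(\log\log n)^2}\qquad\text{for all large }n .$$

**Remark 1.** The slow rates are caused by the restriction on the shift. The proof of Lemma 3 remains valid for $\mathcal I=\mathbb R$, and then $B$ may be any half-line. For $a\le1/8$, the choice $\delta=a^{1/3}$ gives
$$d(\hat F_a,\mathbb F_n)\le Ca^{1/3}$$
for every sample. Thus, if the true restriction is ignored, every sequence of floors $a_n\to0$ is uniformly consistent, and floors $a_n\le n^{-3/2}$ give the rate $n^{-1/2}$.

**Remark 2.** Lemmas 1 and 2 use only that the fitted set of scales has smallest element $a$ and largest element $b$. The second part of Theorem 2 therefore holds simultaneously for the MLEs in all the models $\mathcal F(\mathcal I,\mathcal T)$, where $\mathcal T\subseteq(0,b]$ is compact and contains $b$. An oracle that designs the whole grid of scales below $b$ is subject to the same bound.

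**Remark 3.** We have determined the exponent of $\log n$ only for $\mathcal I=\mathbb R_-$ and $\mathcal S=\{0,1\}$. There the upper and lower bounds differ by a factor of order $(\log\log n)^{7/4}$. For the other models, including $\mathcal S=[0,b]$ and bounded $\mathcal I$, Theorems 2 and 3 place the best worst-case error between $c/\log n$ and $C\log\log n/\sqrt{\log n}$. We do not know its exact order in those cases.
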